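# Sharp bounds for estimators of location and scatter that are almost singularly equivariant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dudley proved that a scatter estimator on $\mathbb R^d$, $d\ge2$, which is equivariant under singular as well as nonsingular affine maps is a multiple of the sample covariance matrix. Here singular equivariance is assumed only up to a factor $K\ge 1$. For samples of size $n$, the estimator then equals a multiple of the sample covariance up to a factor $K^{\log_d n+C}$, where $C$ is an absolute constant. This is optimal, apart from the value of $C$, for all $K$, $d$ and $n$. A nonzero such estimator defined for all $n$ is unbounded near every empirical measure, and the exact order of moment that can keep it bounded is $2/(1+\log_d K)$. Bounds free of $n$ are given for location, and for scatter at samples of bounded kurtosis.

## 1. Introduction

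Throughout, $d\ge2$ and $n\ge2$. A *sample* is a real $d\times n$ matrix $X$ with columns $X_1,\dots,X_n$ and first row $X^1$. Its mean is $\overline X$ and its covariance matrix is $S(X):=n^{-1}\sum_i(X_i-\overline X)(X_i-\overline X)'$. It is *centered* if $\overline X=0$. Symmetric matrices are ordered by nonnegative definiteness. For $x\in\mathbb R^n$ let $|x|$ be the Euclidean norm and $\|x\|_r:=(n^{-1}\sum_i|x_i|^r)^{1/r}$. Let $V_n:=\{x\in\mathbb R^n:\sum_i x_i=0\}$, and let $\mathbf 1_k$ be the vector whose first $k$ coordinates are 1 and whose others, if any, are 0. The letter $C$ denotes absolute constants, which may change from line to line.

Estimators will be defined on a set $\mathcal D_n$ of samples which is closed under permutations of columns and nonsingular affine maps, and contains every $X$ for which $S(X)$ has the maximal rank $\min(d,n-1)$. The set of all samples is one choice. A *location estimator* $\mu$ takes values in $\mathbb R^d$, and a *scatter estimator* $\Sigma$ takes values in the nonnegative definite symmetric $d\times d$ matrices. Both are required to be invariant under permutations of columns and to satisfy
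$$\mu(AX+v\mathbf 1_n')=A\mu(X)+v,\qquad \Sigma(AX+v\mathbf 1_n')=A\Sigma(X)A'$$
for nonsingular $A$ and $v\in\mathbb R^d$. No continuity or measurability is assumed. If $a\neq0$ and $a'X=0$, the matrix $A=I+aa'/|a|^2$ fixes $X$ and doubles $a$. Hence
$$a'X=0\quad\text{implies}\quad a'\mu(X)=0\ \text{ and }\ a'\Sigma(X)a=0. \tag{1}$$

**Definitions.** The *defect* of $\Sigma$ is the least $K\in[1,\infty]$ such that $\Sigma_{11}(X)\le K\Sigma_{11}(Y)$ whenever $X,Y\in\mathcal D_n$ and $X^1=Y^1$. The *distortion* of $\Sigma$ is the least $D\in[1,\infty]$ such that, for some $c\ge0$,
$$cS(X)\le\Sigma(X)\le DcS(X)\qquad\text{for all }X\in\mathcal D_n.$$

So the defect measures how much the estimated scatter of one variable can depend on the other variables observed with it. Suppose $\mathcal D_n$ contains all samples. If the defect is $K<\infty$, then equivariance and (1) give
$$K^{-1}B\Sigma(X)B'\le\Sigma(BX)\le KB\Sigma(X)B' \tag{2}$$
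for every $d\times d$ matrix $B$, singular or not. Conversely, (2) for $B=\operatorname{diag}(1,0,\dots,0)$ implies that the defect is at most $K^2$. In particular, defect 1 is the same as singular affine equivariance. Also, $\Sigma_{11}(\operatorname{diag}(1,t,\dots,t)X)$ stays constant as $t\downarrow0$. Thus the defect is 1 if $\Sigma$ is continuous at collinear samples, and in general it measures the jumps of $\Sigma$ there.

Dudley [2, Theorem 5] proved that defect 1 implies distortion 1. He deduced that a weakly continuous scatter estimator defined on all empirical measures is 0. Virta [13] characterized the covariance on laws with finite second moments, assuming exact equivariance under all linear maps and Wasserstein continuity at normal laws. Tyler [12] showed that for $n\le d+1$, nonsingular equivariance already forces proportionality to $S(X)$ at samples in general position. These results all concern exact identities. The main result here, Theorem 2, treats every finite defect and finds the largest possible distortion up to a factor $K^C$. Both parts of Dudley's theorem follow from its case $K=1$.

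## 2. Approximate equivariance for location and scatter

For location, the case $\eta=0$ of the following is the fact derived from Obenchain [9] in [2, Theorem 4(a)].

**Theorem 1.** *Let $\mu$ be a location estimator with $|\mu_1(X)-\mu_1(Y)|\le\eta S_{11}(X)^{1/2}$ whenever $X,Y\in\mathcal D_n$ and $X^1=Y^1$. Then for all $X\in\mathcal D_n$ and $a\in\mathbb R^d$,*
$$|a'(\mu(X)-\overline X)|\le(2+\sqrt2)\,\eta\,(a'S(X)a)^{1/2}.$$

For scatter, a dependence on $n$ cannot be avoided. Given $1\le K<\infty$, put
$$\alpha:=\log_dK,\qquad p:=\frac2{1+\alpha}.$$
Then $n^\alpha=K^{\log_dn}$, and $2^\alpha\le K$ since $d\ge 2$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $d\ge2$ and $1\le K<\infty$.*

(a) *For each $n\ge 2$, a scatter estimator on $\mathcal D_n$ with defect at most $K$ has distortion at most $K^{\log_dn+C}$.*

(b) *Let $\Sigma\not\equiv0$ be a function of the empirical measure which, for every $n$, is a scatter estimator on all samples with defect at most $K$. Then there is a $c>0$ such that for all empirical measures $P$, all $a\in\mathbb R^d$ and $t>0$, and $Y,Y^*$ independent with law $P$,*
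$$a'\Sigma(P)a\ \ge\ c\,t^2\,\Pr\{|a'(Y-Y^*)|\ge t\}^{2/p}. \tag{3}$$
*Consequently, for each empirical $P$ and $0<r<p$, there are empirical $P_k\to P$ in total variation with $\int|y|^rdP_k\to\int|y|^rdP$ and $\Sigma_{11}(P_k)\to\infty$.*

(c) *There is a $\Sigma$ as in* (b) *whose distortion is at least $K^{\log_dn-2}$ for every $n$, and which is bounded on each set of empirical measures with bounded $p$th moments.*

**Remarks.** The constant $C$ is not computed. By (a), if $n\le d^\beta$, the distortion is at most $K^{\beta+C}$ in every dimension. Also by (a), a nonzero estimator with any finite defect dominates a positive multiple of $S$, so one outlier can make it arbitrarily large. Part (b) excludes even local boundedness at a single empirical measure. By (c), the exponents in (a) and (b) cannot be improved.

For $K$ near 1, the loss of $\log_d n$ in (a) comes only from samples with heavy tails.

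**Theorem 3.** *If $\Sigma$ has defect at most $1+\eta$ on $\mathcal D_n$, where $0\le\eta\le1/12$, then there is a $c\ge0$ such that for all centered $X\in\mathcal D_n$ and all $a$,*
$$|a'\Sigma(X)a-c\,a'S(X)a|\le C\eta\,c\,\|a'X\|_4^2 .$$

Thus in a direction with sample kurtosis $\kappa$, the relative error is at most $C\eta\sqrt\kappa$, whatever $n$ and $d$ are.

The three proofs use the next lemma. An *involution* is a permutation $\tau$ of the coordinates with $\tau^2$ the identity.

**Lemma 4.** *For $x\in V_n$ and $r=2$ or $4$, there is an involution $\tau$ such that $u:=(x+\tau x)/2$ satisfies $\|u\|_r^r\le\|x\|_r^r/2$.*

*Proof.* The average of $((x_i+x_j)/2)^r$ over all $n^2$ pairs $(i,j)$ is $\|x\|_2^2/2$ for $r=2$. For $r=4$ it is $(\|x\|_4^4+3\|x\|_2^4)/8\le\|x\|_4^4/2$. The average over pairs with $i=j$ is $\|x\|_r^r$, so deleting those pairs does not increase the average. Choose $\tau$ uniformly among involutions with at most one fixed point, and choose $i$ uniformly and independently. Then $(i,\tau(i))$ is uniform over all pairs if $n$ is odd, and over pairs of distinct indices if $n$ is even. So $E\|u\|_r^r\le\|x\|_r^r/2$. $\square$

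We will also use the fact that every subspace of $V_n$ of dimension at most $d$ lies in the row space of a centered sample of maximal rank, and such a sample belongs to $\mathcal D_n$.

*Proof of Theorem 1.* It is enough to consider centered samples. By (1), $\ell_X(a'X):=a'\mu(X)$ defines a linear form on the row space of $X$. By the hypothesis and equivariance, $|\ell_X(x)-\ell_Y(x)|\le\eta\|x\|_2$ if $x$ is in both row spaces. So $f(x):=\sup_X|\ell_X(x)|$ is finite for $x\in V_n$. It satisfies $f(tx)=|t|f(x)$. Using a sample whose row space contains $x$ and $y$, we get $f(x+y)\le f(x)+f(y)+\eta\|x+y\|_2$. Expansion in a basis then shows that $F:=\sup_{x\ne0}f(x)/\|x\|_2<\infty$.

Given $x$ in the row space of $X$, take $\tau$ and $u$ from Lemma 4 with $r=2$, and take $Y$ with $x$ and $\tau x$ in its row space. By permutation invariance, both $\ell_Y(x)$ and $\ell_Y(\tau x)$ are within $\eta\|x\|_2$ of $\ell_X(x)$. Hence so is their average $\ell_Y(u)$. It follows that $F\le\eta+F/\sqrt2$, so $F\le(2+\sqrt2)\eta$. $\square$

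## 3. Nearly quadratic functions

**Definition.** A function $N\ge0$ on a real vector space is *$K$-quadratic* if $N(tx)=t^2N(x)$ for all real $t$, and on each subspace of dimension at most $d$ there is a nonnegative quadratic form $q$ with $q\le N\le Kq$. A function on $\mathbb R^m$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

When $N^{1/2}$ is a norm, bounding its distance from a Euclidean norm is a classical problem. Kwapień's theorem [7] and the submultiplicativity of type 2 and cotype 2 constants give a power of the dimension; see Figiel, Lindenstrauss and Milman [4]. That argument pays once for type and once for cotype, and so gives twice the exponent found below. Passer [10] studied norms that nearly satisfy the parallelogram law, and observed the logarithmic dependence on dimension for $\ell_p$ spaces. Here $N^{1/2}$ need not be convex, and permutation invariance will give the optimal exponent.

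The first lemma is a weighted version of the submultiplicativity argument.

**Lemma 5.** *Let $N$ be $K$-quadratic.*

(a) *$N(\sum_{j=1}^sx_j)\le Ks^\alpha\big(\sum_j N(x_j)^{1/2}\big)^2$. For $s\le d$ the factor $s^\alpha$ can be omitted.*

(b) *If $N$ is symmetric, $x_1,\dots,x_s$ have disjoint supports, $w_j>0$ and $\sum_j w_j\le1$, then*
$$K^{-1}\sum_jw_j^{\alpha}N(x_j)\le N\Big(\sum_jx_j\Big)\le K\sum_jw_j^{-\alpha}N(x_j).$$
*For $s\le d$ the factors $w_j^{\pm\alpha}$ can be omitted.*

*Proof.* First let $s\le d$, and take $q$ on the span of the $x_j$. Then (a) holds because $q^{1/2}$ is a seminorm. In (b), $N(\sum\pm x_j)$ does not depend on the signs, while the average of $q(\sum\pm x_j)$ over signs is $\sum q(x_j)$. This gives (b) for $s\le d$.

For general $s$, (a) follows by grouping terms $\lceil\log_ds\rceil$ times, since $K^{\lceil\log_ds\rceil}\le Ks^\alpha$. For (b) let $l_j:=\lceil\log_d(1/w_j)\rceil$. Then $\sum d^{-l_j}\le1$. By Kraft's theorem on prefix codes, there is a rooted tree with at most $d$ children at each node and with leaves at depths $l_1,\dots,l_s$. Place $x_j$ at the $j$th leaf, apply the case $s\le d$ at each node, and use $K^{l_j}\le Kw_j^{-\alpha}$. $\square$

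By (a) and expansion in a basis, a $K$-quadratic function on a finite-dimensional space is bounded on bounded sets.

In Lemmas 6 and 7 and Proposition 8, $N$ is symmetric and $K$-quadratic on $\mathbb R^m$, and $\varphi(k):=N(\mathbf 1_k)$.

**Lemma 6.** *If $|x_i|\le|y_i|$ for all $i$, then $N(x)\le\Lambda N(y)$, where $\Lambda:=4K^2(2K)^\alpha$. If also $y$ has at most $t\ge1$ nonzero coordinates, then $N(x)\le K(2t)^\alpha N(y)$.*

*Proof.* Write $x=\theta y$, a coordinatewise product, with $\theta\in[-1,1]^m$. On the support of $y$, Carathéodory's theorem makes $\theta$ a convex combination of at most $t+1\le2t$ vectors of signs. So the second statement follows from Lemma 5(a).

For the first, let $T:=\sup_\theta N(\theta y)<\infty$ and $r:=1+\lceil\log_4K\rceil\le2K$. We can write $\theta=\sum_{i=1}^r2^{-i}\varepsilon_i+2^{-r}\tilde\theta$, with sign vectors $\varepsilon_i$ and $\tilde\theta\in[-1,1]^m$. Two applications of Lemma 5(a) give
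$$N(\theta y)^{1/2}\le K^{1/2}\big[(Kr^\alpha N(y))^{1/2}+2^{-r}T^{1/2}\big]\le Kr^{\alpha/2}N(y)^{1/2}+\tfrac12T^{1/2}.$$
Taking the supremum over $\theta$ gives $T\le4K^2r^\alpha N(y)$. $\square$

The next proof uses halving arguments of the kind familiar for nearly additive functions, as in Hyers [5] and Kalton and Roberts [6].

**Lemma 7.** *There is an absolute constant $c_1\ge1$ such that if $\eta:=K-1\le1$, $1\le s\le m$, and $x$ has at most $s$ nonzero coordinates, then*
$$\big|N(x)-\varphi(s)|x|^2/s\big|\le c_1\eta\,\varphi(s)\max_ix_i^2 .$$

*Proof.* We can restrict $N$ to $\mathbb R^s$ and assume that $x$ is in the cube $Q:=[-1,1]^s$. Since $\alpha\le1$, Lemma 6 gives $N\le64\varphi(s)$ on $Q$. So the case $\varphi(s)=0$ is clear, and we can assume $\varphi(s)=1$. Let $f(x):=N(x)-|x|^2/s$ and $\mathbf 1:=\mathbf 1_s$. Then $f(\mathbf 1)=0$.

Take $q$ on the span of $x$ and $y$. Both $N(x+y)+N(x-y)$ and $2N(x)+2N(y)$ lie between $2q(x)+2q(y)$ and $K$ times this number. Therefore
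$$f(x+y)+f(x-y)=2f(x)+2f(y)+O(\eta)\qquad(x,y\in2Q). \tag{4}$$
All constants implied by $O(\cdot)$ in this proof are absolute.

Let $g(k):=f(\mathbf 1_k)$ and $G:=\max_{0\le k\le s}|g(k)|$. For disjointly supported indicators, (4) gives $g(k+l)=g(k)+g(l)+O(\eta)$ when $k+l\le s$. Taking $l=k$ shows that $|g(k)|\le G/2+O(\eta)$ for $k\le s/2$. Taking $l=s-k$ and using $g(s)=0$ extends this to $k>s/2$. So $G=O(\eta)$.

Next let $b(x):=f(x+\mathbf 1)-f(x-\mathbf 1)$. If $\varepsilon$ is a sign vector, then $b(\varepsilon)=4g(k)-4g(s-k)=O(\eta)$, where $k$ is the number of plus signs. Apply (4) to $(x+\mathbf 1,h)$ and to $(x-\mathbf 1,h)$ and subtract, to get
$$b(x+h)+b(x-h)=2b(x)+O(\eta)\qquad(x,h\in Q).$$
Every $x\in Q$ is $(\varepsilon+y)/2$ for a sign vector $\varepsilon$ and some $y\in Q$. With $h=(\varepsilon-y)/2$ we obtain $b(x)=b(y)/2+O(\eta)$. Thus $\sup_Q|b|=O(\eta)$.

Finally let $x\in[0,1]^s$ and $y:=2x-\mathbf 1\in Q$. Adding (4) for $(y,\mathbf 1)$ to the relation $b(y)=O(\eta)$ gives
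$$4f(x)=f(y+\mathbf 1)=f(y)+O(\eta).$$
Since $f$ is invariant under sign changes, $\sup_Q|f|\le\frac14\sup_Q|f|+O(\eta)$, and the lemma follows. $\square$

**Proposition 8.** *For all nonzero $x,y\in\mathbb R^m$, $\;N(x)/|x|^2\le K^Cm^\alpha N(y)/|y|^2$.*

*Proof.* By symmetry it suffices to consider vectors with nonnegative, nonincreasing coordinates. Let $k:=\lfloor\log_2m\rfloor$. For such an $x$ and $0\le j\le k$, let $x^{(j)}$ be the part of $x$ on the indices $2^j\le i<2^{j+1}$, $i\le m$. Put $H_j:=2^jx_{2^j}^2$ and $\psi_j:=2^{-j}\varphi(2^j)$. By monotonicity,
$$|x^{(j)}|^2\le H_j,\qquad\sum_jH_j\le2|x|^2. \tag{5}$$
Lemma 5(b) with equal weights gives
$$\psi_j\le K2^{\alpha|i-j|}\psi_i\qquad(0\le i,j\le k). \tag{6}$$

We choose weights that are largest for the first and last blocks, namely $w_j:=2^{-2-\min(j,k-j)}$. Their sum is at most 1. Let
$$\psi_-:=\min_jw_j^\alpha\psi_j,\qquad\psi_+:=\max_jw_j^{-\alpha}\psi_j .$$
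For all $i$ and $j$ we have $|i-j|+\min(i,k-i)+\min(j,k-j)\le k$. So (6) yields
$$\psi_+\le K(16\cdot2^k)^\alpha\psi_-\le K^5m^\alpha\psi_-. \tag{7}$$
Thus the costs of separating the blocks and of comparing blocks of different sizes together use the factor $m^\alpha$ only once. Let $\eta:=K-1$ and $\eta_0:=1/(4c_1)$.

*Case 1: $\eta\le\eta_0$.* By Lemma 7,
$$\big|N(x^{(j)})-\psi_j|x^{(j)}|^2\big|\le c_1\eta\,\psi_jH_j. \tag{8}$$
In particular $N(x^{(j)})\ge\psi_j\max(0,|x^{(j)}|^2-c_1\eta H_j)$. Lemma 5(b) and (5) now give
$$K^{-1}\psi_-(1-2c_1\eta)|x|^2\le N(x)\le K\psi_+(1+2c_1\eta)|x|^2 .$$
Since $(1+2c_1\eta)/(1-2c_1\eta)\le1+8c_1\eta\le K^{8c_1}$, the conclusion follows from (7).

In the two remaining cases $K>1+\eta_0$, so every absolute constant is at most $K^C$.

*Case 2: $\eta>\eta_0$ and $\alpha\le4$.* Here $\Lambda\le64K^6$. Lemma 6 gives $N(x^{(j)})\le\Lambda\psi_jH_j$. For $j<k$, the block $x^{(j)}$ has $2^j$ coordinates that are at least $x_{2^{j+1}}$, so Lemma 6 also gives $N(x^{(j)})\ge\psi_jH_{j+1}/(2\Lambda)$. Moreover $N(x^{(0)})=\psi_0H_0$. Hence
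$$\sum_jw_j^\alpha N(x^{(j)})\ge\psi_-\max\Big(H_0,\ \frac1{2\Lambda}\sum_{j\ge1}H_j\Big)\ge\frac{\psi_-|x|^2}{3\Lambda}.$$
By Lemma 5(b) and (5),
$$\frac{\psi_-|x|^2}{3K\Lambda}\le N(x)\le2K\Lambda\psi_+|x|^2,$$
and again (7) applies.

*Case 3: $\alpha>4$.* Now $\Lambda$ is too large, and we compare $x$ with $y$ directly. Choose $t$ to maximize $ty_t$. Then $|y|^2\le(ty_t)^2\sum_i i^{-2}\le2(ty_t)^2$. Let $\tilde y$ be the part of $y$ on the first $t$ indices. By Lemma 5(b), $N(\tilde y)\le KN(y)$.

The smaller of the two constants in Lemma 6 is at most $16K^6t^{\alpha-2}$. Indeed, if $t\le4K^2$, then $K(2t)^\alpha\le K^2t^2t^{\alpha-2}\le 16K^6t^{\alpha-2}$. If $t>4K^2$, then $\Lambda\le4K^2t^{\alpha/2}\le4K^2t^{\alpha-2}$.

Let $z$ have at most $t$ nonzero coordinates. After a permutation, $|z_i|\le|z|\tilde y_i/y_t$ for all $i$. Therefore
$$N(z)\le16K^7t^{\alpha-2}|z|^2N(y)/y_t^2\le32K^7t^\alpha|z|^2N(y)/|y|^2 .$$
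Split $x$ into $s=\lceil m/t\rceil\le2m/t$ such vectors with disjoint supports. Lemma 5(b) with equal weights gives $N(x)\le32K^9m^\alpha|x|^2N(y)/|y|^2$. $\square$

A scatter estimator will provide permutation invariance on $V_n$, but no invariance under separate sign changes. To recover the latter, call $v\in V_n$ *paired* if $\tau v=-v$ for some involution $\tau$. With $m:=\lfloor n/2\rfloor$, define an isometry $J:\mathbb R^m\to V_n$ by
$$Jz:=2^{-1/2}(z_1,-z_1,\dots,z_m,-z_m),$$
with a final 0 if $n$ is odd. The paired vectors are exactly the permutations of vectors $Jz$. If $N$ is $K$-quadratic and permutation invariant on $V_n$, then $N\circ J$ is $K$-quadratic and symmetric.

For $x\in V_n$ and an involution $\tau$, the vectors $u:=(x+\tau x)/2$ and $v:=(x-\tau x)/2$ are orthogonal, $v$ is paired, and $N(u+v)=N(u-v)=N(x)$. The parallelogram law for $q$ on their span gives
$$K^{-1}[N(u)+N(v)]\le N(x)\le K[N(u)+N(v)]. \tag{9}$$

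We also need expander graphs. By Alon [1, Theorem 1.3], for all large $n$ there is a 4-regular graph on $n$ vertices whose nontrivial adjacency eigenvalues are at most $3.5$ in absolute value. Use complete graphs for the finitely many other $n$. Then for every $n\ge2$ we have a graph on $\{1,\dots,n\}$, with degrees bounded by an absolute constant, whose Laplacian $L$ is at least $I/2$ on $V_n$.

**Proposition 9.** *Let $N$ be $K$-quadratic and permutation invariant on $V_n$. Let $A$ and $B$ be the infimum and supremum of $N$ on the unit sphere of $V_n$. Then $B\le K^Cn^\alpha A$.*

*Proof.* Let $A_0$ and $B_0$ be the infimum and supremum over paired unit vectors. Then $A\le A_0\le B_0\le B<\infty$, and $B_0\le K^Cn^\alpha A_0$ by Proposition 8. For a unit vector $x$, Lemma 4 lets us take $|u|^2\le1/2$ in (9). Hence
$$\frac{A+A_0}{2K}\le N(x)\le\frac{K(B+B_0)}2 .$$
The left inequality gives $A_0\le(2K-1)A\le K^2A$. If $K\le3/2$, the right one gives $B\le KB_0/(2-K)\le K^3B_0$, and we are done.

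Let $K>3/2$. A greedy coloring divides the edges of the graph above into $s$ matchings, where $s$ is bounded by an absolute constant. If $\tau_1,\dots,\tau_s$ are the corresponding involutions, then $L=\sum_i(I-\tau_i)$. A unit vector $x\in V_n$ equals $Ly$ for some $y\in V_n$ with $|y|\le2$. So $x=\sum_i(y-\tau_iy)$ is a sum of $s$ paired vectors of length at most 4. By Lemma 5(a),
$$B\le Ks^\alpha(4s)^2B_0\le K^CB_0,$$
because $s^\alpha\le K^{\log_2s}$ and $K>3/2$. $\square$

## 4. Bounds for scatter estimators

Let $\Sigma$ have defect at most $K$ on $\mathcal D_n$. Put $N(0):=0$, and for nonzero $x\in V_n$ put
$$N(x):=\sup\{\Sigma_{11}(X):X\in\mathcal D_n,\ X^1=x\}.$$
The set is nonempty, and its supremum is finite because $K<\infty$. Clearly $N$ is permutation invariant and $N(tx)=t^2N(x)$. By equivariance and (1), for every centered $X\in\mathcal D_n$ and every $a$,
$$a'\Sigma(X)a\le N(a'X)\le K\,a'\Sigma(X)a. \tag{10}$$
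The nonnegative form $a'\Sigma(X)a$ vanishes on the kernel of $a\mapsto a'X$, so it defines a quadratic form on the row space of $X$. Every subspace of $V_n$ of dimension at most $d$ lies in such a row space. Thus (10) shows that $N$ is $K$-quadratic.

*Proof of Theorem 2(a).* For centered $X$ we have $|a'X|^2=n\,a'S(X)a$. By (10) and Proposition 9,
$$K^{-1}nA\,S(X)\le\Sigma(X)\le nB\,S(X)\le K^Cn^\alpha\, nA\,S(X).$$
Translation invariance extends this to all $X\in\mathcal D_n$. $\square$

*Proof of Theorem 2(b).* Two empirical measures with the same first marginal can be represented by samples of a common size with the same first row. So their values of $\Sigma_{11}$ are within a factor $K$ of each other. We can therefore let the supremum defining $N(x)$ range over all empirical measures whose first marginal is the empirical law of $x$. Then (10) still holds, $N$ is $K$-quadratic on each $V_n$, and $N(x)$ depends only on the law of $x$.

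Let $c_0$ be the value of $N$ at the law $(\delta_{-1}+\delta_1)/2$. If $c_0=0$, then $N\equiv0$ on $V_n$ for all even $n$ by Proposition 9. Every empirical measure comes from a sample of even size, so $\Sigma\equiv0$, a contradiction. Thus $c_0>0$.

Let $P$ be the empirical measure of a sample $X$, which we can take to be centered. Put $m:=n^2$, and define $z\in V_m$ by $z_{ij}:=a'X_i-a'X_j$. Its law is that of $a'(Y-Y^*)$, which is symmetric. It is the difference of two vectors having the law of $a'X$. By Lemma 5(a) and (10),
$$N(z)\le4K^2a'\Sigma(P)a .$$

For $y\in\mathbb R^m$ let $N_0(y):=N((y,-y))$. This function is symmetric and $K$-quadratic. We have $N_0(z)=N(z)$ and, with $\varphi(k):=N_0(\mathbf 1_k)$, $\varphi(m)=c_0$. Suppose exactly $k$ coordinates of $z$ are at least $t$ in absolute value. The probability in (3) is then $k/m$, and we can assume $k\ge1$. By Lemma 6, $t^2\varphi(k)\le\Lambda N_0(z)$. Now split $\mathbf 1_m$ into $s=\lceil m/k\rceil\le 2m/k$ indicators of disjoint sets of size at most $k$. Lemmas 5(b) and 6 give $c_0\le K\Lambda s^{1+\alpha}\varphi(k)$. Combining these bounds,
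$$c_0\,t^2\Big(\frac k{2m}\Big)^{1+\alpha}\le4K^3\Lambda^2\,a'\Sigma(P)a .$$
This proves (3), since $1+\alpha=2/p$.

For the last assertion take $r<r_1<p$ and $t_k:=k^{1/r_1}$. With $e_1$ the first unit vector, let
$$P_k:=(1-k^{-1})P+k^{-1}\delta_{t_ke_1}.$$
These are empirical measures converging to $P$ in total variation, and their $r$th moments converge to that of $P$. For large $k$, (3) with $a=e_1$ and $t=t_k/2$ gives $\Sigma_{11}(P_k)\ge(c/4)k^{2/r_1-2/p}\to\infty$. $\square$

*Proof of Theorem 3.* Take $K=1+\eta$. Then $\alpha\le1/8$. Apply the notation of Proposition 8 to $N\circ J$ and a vector $z\in\mathbb R^m$ with nonnegative, nonincreasing coordinates, but now use the weights $w_j:=2^{-(k-j+1)}$. Let $R_j:=K^22^{\alpha(2(k-j)+1)}$. By (6),
$$Kw_j^{-\alpha}\psi_j\le R_j\psi_k,\qquad K^{-1}w_j^{\alpha}\psi_j\ge\psi_k/R_j .$$
Also $R_j\le C2^{(k-j)/4}$ and $R_j-1\le R_j\log R_j\le3\eta(k-j+1)R_j$. Inequality (8) holds whenever $\eta\le1$. So Lemma 5(b), (5) and (8) give
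$$\big|N(Jz)-\psi_k|z|^2\big|\le\psi_k\sum_j(R_j-1+c_1\eta R_j)H_j\le C\eta\psi_k\sum_j(k-j+1)2^{(k-j)/4}H_j .$$
By monotonicity, $H_j\le2^{j/2}(\sum_iz_i^4)^{1/2}$. Hence the right side is at most $C\eta\psi_k(m\sum_iz_i^4)^{1/2}$. With $c:=n\psi_k$, it follows that for every paired $v$,
$$\big|N(v)-c\|v\|_2^2\big|\le C\eta c\|v\|_4^2. \tag{11}$$

Let $F<\infty$ be the supremum of $|N(x)-c\|x\|_2^2|$ over $x\in V_n$ with $\|x\|_4=1$. Then $N(y)\le(c+F)\|y\|_4^2$ for all $y\in V_n$. Given $x$ with $\|x\|_4=1$, write $x=u+v$ as in (9), choosing $\tau$ by Lemma 4 with $r=4$. Then $\|u\|_4^2\le2^{-1/2}$ and $\|v\|_4\le1$. By (9), $|N(x)-N(u)-N(v)|\le2\eta(c+F)$. Using (11) and the orthogonality of $u$ and $v$, we get
$$F\le2^{-1/2}F+C\eta c+2\eta(c+F).$$
Since $\eta\le1/12$, this implies $F\le C\eta c$. Finally, by (10), $a'\Sigma(X)a$ differs from $N(a'X)$ by at most $\eta(c+F)\|a'X\|_4^2$. $\square$

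## 5. The $L^p$ scatter functionals

The extremal examples are symmetrized M-functionals with $\rho(s)$ proportional to $s^{p/2}$. Their construction is known. For existence, and for uniqueness by geodesic convexity, see Zhang, Wiesel and Greco [14] and Dümbgen, Pauly and Schweizer [3]. Inequality (12) below is that of Lewis [8] for subspaces of $L^p$, extended to $p<1$ by Schechtman and Zvavitch [11]. A proof is included so as to cover laws concentrated in affine subspaces.

**Proposition 10.** *For $0<p\le2$ there is an affinely equivariant scatter functional $\Sigma_p$, defined on all laws $P$ on $\mathbb R^d$ with finite $p$th moment, with the following property. Let $Y,Y^*$ be independent with law $P$, let $Z:=Y-Y^*$, and let $r$ be the dimension of the linear span of the support of $Z$. If $r\ge1$, then for all $a$,*
$$a'\Sigma_p(P)a\le(E|a'Z|^p)^{2/p}\le r^{2/p-1}\,a'\Sigma_p(P)a. \tag{12}$$
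*If $r=0$, then $\Sigma_p(P)=0$.*

*Proof.* For $r\ge1$, let $T$ be a linear isomorphism from $\mathbb R^r$ onto the span, and let $W:=T^{-1}Z$. For positive definite $r\times r$ matrices $M$ let
$$\Phi(M):=(2/p)E(W'MW)^{p/2}-\log\det M .$$
We have $\delta:=\min_{|b|=1}E|b'W|^p>0$, and $E(W'MW)^{p/2}\ge\delta\|M\|^{p/2}$ for the operator norm. So the continuous function $\Phi$ has compact sublevel sets and attains its minimum.

Suppose there are two minimizers. After changing $T$, they are $I$ and $\operatorname{diag}(e^{\lambda_i})$, with some $\lambda_i\ne0$. For $W\neq0$, the function $h(t):=\log\sum_iW_i^2e^{t\lambda_i}$ is convex, and
$$(e^{ph/2})''\ge(p/2)^2e^{ph/2}\big(h''+(h')^2\big).$$
The right side is positive whenever $\lambda_iW_i\ne0$ for some $i$, an event of positive probability. Hence $t\mapsto\Phi(\operatorname{diag}(e^{t\lambda_i}))$ is strictly convex, a contradiction.

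Let $M_0$ be the unique minimizer and put $\Sigma_p(P):=TM_0^{-1}T'$. This does not depend on $T$, and so is affinely equivariant. Choose $T$ so that $M_0=I$. Differentiating $\Phi$ at $I$ gives $E|W|^{p-2}WW'=I$, where the integrand is 0 at $W=0$. Taking traces, $E|W|^p=r$. For a unit vector $b$, the bound $|b'W|\le|W|$ and Hölder's inequality give
$$1=E|W|^{p-2}(b'W)^2\le E|b'W|^p\le\big(E|W|^{p-2}(b'W)^2\big)^{p/2}(E|W|^p)^{1-p/2}=r^{1-p/2}.$$
For $b=T'a$ we have $a'Z=b'W$ and $a'\Sigma_p(P)a=|b|^2$. So (12) follows by homogeneity. $\square$

*Proof of Theorem 2(c).* Take $\Sigma=\Sigma_p$ with $p=2/(1+\alpha)$. The middle term of (12) depends only on the law of $a'Y$. So the defect is at most $d^{2/p-1}=d^\alpha=K$ for every $n$. The first inequality in (12) shows that $\Sigma_p$ is bounded on sets of laws with bounded $p$th moments.

For $1\le k<n$, let $X$ have first row $\mathbf 1_k$ and all other rows 0, and put $\pi_k:=2k(n-k)/n^2$. Here $r=1$, so (12) gives $\Sigma_{11}(X)=\pi_k^{1+\alpha}$, while $S_{11}(X)=\pi_k/2$. Comparing $k=\lfloor n/2\rfloor$ with $k=1$, the distortion is at least
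$$\Big(\frac{\lfloor n^2/4\rfloor}{n-1}\Big)^{\alpha}\ge\Big(\frac n4\Big)^{\alpha}\ge K^{\log_dn-2}.\qquad\square$$

**Example.** For $p=1$, $\Sigma_1$ is a multivariate version of the squared Gini mean difference, with defect at most $d$. Its distortion is at least $n/4$. By Theorem 2(a), no scatter estimator with defect at most $d$ has distortion larger than $d^Cn$.

## References

[1] Alon, N. (2021). Explicit expanders of every degree and size. *Combinatorica* **41** 447–463. arXiv:2003.11673.

[2] Dudley, R. M. (2006). Some facts about functionals of location and scatter. In *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. **51** 207–219. arXiv:math/0612709.

[3] Dümbgen, L., Pauly, M. and Schweizer, T. (2015). M-functionals of multivariate scatter. *Statist. Surv.* **9** 32–105.

[4] Figiel, T., Lindenstrauss, J. and Milman, V. D. (1977). The dimension of almost spherical sections of convex bodies. *Acta Math.* **139** 53–94.

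[5] Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Nat. Acad. Sci. USA* **27** 222–224.

[6] Kalton, N. J. and Roberts, J. W. (1983). Uniformly exhaustive submeasures and nearly additive set functions. *Trans. Amer. Math. Soc.* **278** 803–816.

[7] Kwapień, S. (1972). Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.* **44** 583–595.

[8] Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* **63** 207–212.

[9] Obenchain, R. L. (1971). Multivariate procedures invariant under linear transformations. *Ann. Math. Statist.* **42** 1569–1578.

[10] Passer, B. (2013). An approximate version of the Jordan von Neumann theorem for finite dimensional real normed spaces. arXiv:1305.3546.

[11] Schechtman, G. and Zvavitch, A. (2001). Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$. *Math. Nachr.* **227** 133–142.

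[12] Tyler, D. E. (2010). A note on multivariate location and scatter statistics for sparse data sets. *Statist. Probab. Lett.* **80** 1409–1413.

[13] Virta, J. On characterizations of the covariance matrix. arXiv:1810.01147, revised version.

[14] Zhang, T., Wiesel, A. and Greco, M. S. (2013). Multivariate generalized Gaussian distribution: convexity and graphical models. *IEEE Trans. Signal Process.* **61** 4141–4148. arXiv:1304.3206.
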